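\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sJ}{\tilde{\sigma}_{J}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A computational threshold for the lattice-gas Restricted Boltzmann Machine partition function with arbitrary external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the log partition function of a binary lattice-gas Restricted Boltzmann Machine (RBM) with $N$ visible nodes, $M=\alpha N$ hidden nodes and Gaussian couplings of variance $\sJ^{2}/N$, when the external fields may be chosen after the couplings have been seen. This setting contains both the Ising and lattice-gas ensembles, and every other way of correlating fields with couplings. We prove that the global maximum of the Bethe functional equals $\log Z$ up to $o(N)$, for all fields simultaneously, if and only if $\alpha\sJ^{4}\leq 256$. The formula survives any perturbation of the couplings of Frobenius norm $o(\sqrt{N})$. We then ask when this value can be computed. For a narrow hidden layer we find a threshold at $\sJ^{2}\simeq 45.12\,\alpha^{-1/3}$, with an explicit constant. It lies far above the point at which Gibbs sampling can become exponentially slow, and far below the point at which the Bethe formula fails. Below the threshold we give a deterministic polynomial-time algorithm that evaluates $N^{-1}\log Z$ to any fixed accuracy, for all fields. Above it we construct two ensembles whose log partition functions differ extensively, but which no polynomial of degree up to a constant multiple of $N$ can separate. For general algorithms, hardness above the threshold is conditional on a standard conjecture about single-index models.
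\end{abstract}

\maketitle

\section{Introduction}

A Restricted Boltzmann Machine (RBM) assigns probabilities to the patterns on a visible layer by coupling them to a layer of hidden features \cite{Hinton}. Its likelihood cannot be evaluated without the log partition function, and many estimators of $\log Z$ have been proposed \cite{Krause}. Among them are message-passing algorithms based on the Bethe, or Thouless-Anderson-Palmer (TAP), approximation \cite{TAP,HT,GTK}. For worst-case parameters even a crude approximation is intractable \cite{LS}, so it is natural to draw the couplings at random. The RBM is then a bipartite spin glass \cite{BGG}, whose limiting free energy has recently been identified for general spin distributions \cite{BCHIM}.

These averages treat the external fields as independent of the couplings. Hoyle \cite{Hoyle} pointed out that this assumption depends on how the binary variables are encoded. Fields that are independent of the couplings in the $\{0,1\}$ form of the RBM are correlated with them in the $\{-1,1\}$ form, and his replica analysis shows that this weak correlation changes the free energy. He closes by asking how to decide which theory applies to a given RBM. In a trained RBM the fields are fitted together with the couplings, so neither independence assumption can be expected to hold. We therefore make no assumption on the fields.

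Some related results are known. TAP variational formulae for single-species models were obtained by Subag \cite{Subag}, Chen, Panchenko and Subag \cite{CPS} and Belius \cite{Belius}, and more recently for spherical models with a general interaction matrix \cite{BBF}. The naive mean-field formula holds for all fields when the couplings have Frobenius norm $o(\sqrt{N})$ \cite{BM,JKR}. Efficient sampling for all fields is known when the spectrum of the coupling matrix has width less than one \cite{EKZ,AJKPV}, possibly after removing a few outliers \cite{KLR}. For the Sherrington-Kirkpatrick model the range of rapid mixing has been pushed to inverse temperature $1/2$ and slightly beyond \cite{Wang,BLO}. To our knowledge, for Gaussian RBMs with arbitrary fields the available polynomial-time methods all require the operator norm of the coupling matrix to stay below an absolute constant. The algorithm given here allows this norm to diverge as the hidden layer narrows, and it works up to the point at which a matching lower bound begins.

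\section{Lattice-gas RBMs with arbitrary external fields\label{sec:model}}

We follow the notation of Ref.~\cite{Hoyle}. There are $N$ visible variables $n_{i}\in\{0,1\}$ and $M=\alpha N$ hidden variables $m_{a}\in\{0,1\}$, with Hamiltonian
\begin{equation}
H({\bm n},{\bm m})=-\sum_{i,a}n_{i}J_{ai}m_{a}-\sum_{i}v_{i}n_{i}-\sum_{a}h_{a}m_{a}\;.
\end{equation}
The couplings $J_{ai}$ are independent ${\mathcal N}(0,\sJ^{2}/N)$ variables. The fields $v_{i},h_{a}$ are arbitrary real numbers, which may depend on the couplings. The parameters $\alpha$ and $\sJ$ are fixed as $N\to\infty$, and ``with high probability'' means with probability tending to one in this limit.

Put $\sigma_{i}=2n_{i}-1$, $s_{a}=2m_{a}-1$ and
\begin{equation}
w_{ai}=\tfrac14 J_{ai}\;,\qquad \phi_{i}=\tfrac12 v_{i}+\sum_{a}w_{ai}\;,\qquad \psi_{a}=\tfrac12 h_{a}+\sum_{i}w_{ai}\;.
\label{eq:map}
\end{equation}
The lattice-gas log partition function is the sum of the linear term $\sum w_{ai}+\frac12\sum v_{i}+\frac12\sum h_{a}$ and $\log Z$, where
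\begin{equation}
Z=\sum_{\sigma,s}\exp\left(s^{\top}W\sigma+\phi\cdot\sigma+\psi\cdot s\right)\;,\qquad W=\frac{\beta}{\sqrt{N}}G\;,\qquad \beta=\frac{\sJ}{4}\;,
\end{equation}
and $G$ is an $M\times N$ standard Gaussian matrix. We work with this $Z$ from now on. As $(v,h)$ ranges over all fields so does $(\phi,\psi)$, so our statements do not depend on the encoding.

For $|r|\leq1$ let
\begin{equation}
I(r)=\frac{1+r}{2}\log(1+r)+\frac{1-r}{2}\log(1-r)=\sum_{j\geq1}\frac{r^{2j}}{2j(2j-1)}\;,\qquad S(r)=\log2-I(r)\;.
\label{eq:I}
\end{equation}
By the Bethe functional we mean its usual large-$N$, or TAP, form \cite{GTK}. For magnetizations $x\in[-1,1]^{N}$ and $y\in[-1,1]^{M}$ it is
\begin{align}
B(x,y)&=y^{\top}Wx+\phi\cdot x+\psi\cdot y+\sum_{i}S(x_{i})+\sum_{a}S(y_{a})+\Omega(x,y)\;,\label{eq:B}\\
\Omega(x,y)&=\frac{\beta^{2}}{2N}\left(N-|x|^{2}\right)\left(M-|y|^{2}\right)\;.\nonumber
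\end{align}

We address three questions. Firstly, when does $B$ determine $\log Z$ whatever the fields? Secondly, when can this value be computed efficiently? Thirdly, can a correlation between fields and couplings change $\log Z$ while leaving no usable trace in the parameters?

For the first question we also allow $W$ to be replaced by $W+\Delta$, both in $Z$ and in the first term of Eq.(\ref{eq:B}).

\begin{theorem}\label{thm:bethe}
Suppose that $\alpha\sJ^{4}\leq256$. For every $\epsilon>0$ there is a constant $C_{\epsilon}$ such that, with high probability,
\begin{equation}
\Big|\log Z-\max_{x,y}B(x,y)\Big|\leq\epsilon N+C_{\epsilon}\sqrt{N}\,\|\Delta\|_{F}
\label{eq:thm1}
\end{equation}
simultaneously for all fields and all $M\times N$ matrices $\Delta$. If $\alpha\sJ^{4}>256$, then for $\phi=\psi=0$ and $\Delta=0$ we have $\max B-\log Z\geq cN$ with high probability, for some $c>0$.
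\end{theorem}

\noindent The constant 256 is the one in the replica stability criterion of Ref.~\cite{Hoyle} when both $\mathrm{sech}^{4}$ averages there are set to one. The theorem covers spiked couplings, which that paper leaves for further work, even when the spikes depend on $W$. It also covers any law of the couplings with relative entropy $o(N^{2})$ from the Gaussian law, since Talagrand's transport inequality \cite{TalT2} then gives a coupling with $\E\|\Delta\|_{F}^{2}=o(N)$.

Our main results concern the other two questions. Define
\begin{equation}
\kappa=\min_{0<r\leq1}\frac{I(r)}{r^{3}}\simeq0.6721\;,\qquad A=\frac{8\log2}{9\sqrt{6\pi}}\simeq0.1419\;,\qquad \Lambda=16\left(\frac{\kappa}{A}\right)^{2/3}\simeq45.12\;.
\end{equation}
In the next two theorems $\alpha_{0}$ is a sufficiently small absolute constant and $C_{0}$ is a sufficiently large one.

\begin{theorem}\label{thm:alg}
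Suppose that $\alpha\leq\alpha_{0}$ and $\alpha^{1/3}\sJ^{2}\leq\Lambda(1-C_{0}\alpha^{1/6})$. For every $\epsilon>0$ there is a deterministic algorithm, with running time $C(\alpha,\sJ,\epsilon)N^{O(1)}$, such that with high probability over the couplings it returns $\log Z$ to within $\epsilon N$ for every choice of the fields.
\end{theorem}

\begin{theorem}\label{thm:hard}
Suppose that $\alpha\leq\alpha_{0}$, $\alpha^{1/3}\sJ^{2}\geq\Lambda(1+C_{0}\alpha^{1/6})$ and $\alpha\sJ^{4}\leq256$. There are a constant $\gamma>0$, numbers $F_{N}$, and two efficiently samplable laws $\mathbb{P}_{0},\mathbb{P}_{1}$ of $(J,v,h)$, in both of which the couplings are independent ${\mathcal N}(0,\sJ^{2}/N)$ variables, with the following properties.
\begin{enumerate}
\item[(i)] Under $\mathbb{P}_{0}$ we have $\log Z\leq F_{N}$, and under $\mathbb{P}_{1}$ we have $\log Z\geq F_{N}+\gamma N$. Both bounds hold with high probability and in expectation.
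\item[(ii)] Uniformly over polynomials $f(J,v,h)$ of degree at most $\alpha^{2}M/400$,
\[
|\E_{1}f-\E_{0}f|\leq o(1)\sqrt{{\rm Var}_{0}f}\;.
\]
For large $N$, no such polynomial estimates $\log Z$ with root-mean-square error at most $\gamma N/3$ under both laws.
\item[(iii)] Under both laws, with high probability, $B$ has a strict local maximum with the same deterministic value, which is at most $F_{N}$.
\end{enumerate}
\end{theorem}

\noindent The exponent can be understood informally by summing out the visible layer and expanding in the field $W^{\top}s$, whose entries have variance $\alpha\beta^{2}$. A suitable choice of $\phi$ makes the term of order $k$ favour a chosen hidden pattern by an amount of order $N(\alpha\beta^{2})^{k/2}$, which competes with an entropy of order $\alpha N$. The quadratic term matters once $\beta$ is of order one, but a pattern stored in it can be found spectrally. The cubic term matters once $\sqrt{\alpha}\beta^{3}$ is of order one, and a pattern stored in it can be concealed. We therefore write
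\begin{equation}
\lambda=\sqrt{\alpha}\,\beta^{3}\;,\qquad\lambda_{c}=\kappa/A\;,\qquad\mbox{so that}\qquad \alpha^{1/3}\sJ^{2}/\Lambda=(\lambda/\lambda_{c})^{2/3}\;.
\end{equation}

\section{Exactness of the Bethe approximation\label{sec:bethe}}

In this section, and in Appendix~\ref{app:trial}, constants may depend on $\alpha$ and $\beta$. We work on the event $\|W\|\leq C$, which has high probability.

Let $\nu$ be a law of $(\sigma,s)$ with mean $(x,y)$ and covariance matrix $\Gamma_{\nu}$. Put $\xi=\sigma-x$ and $\eta=s-y$, and let $\pi_{x,y}$ be the product law with mean $(x,y)$. By the Gibbs variational principle, $\log Z$ is the maximum over $\nu$ of
\[
{\mathcal F}(\nu)=\E_{\nu}\left[s^{\top}(W+\Delta)\sigma+\phi\cdot\sigma+\psi\cdot s\right]+\Ent(\nu)\;,
\]
where $\Ent$ is the Shannon entropy. Expanding about the mean gives
\begin{equation}
{\mathcal F}(\nu)=B(x,y)+{\mathcal R}(\nu)+\E_{\nu}(\eta^{\top}\Delta\xi)\;,\qquad
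{\mathcal R}(\nu)=\E_{\nu}(\eta^{\top}W\xi)-\KL(\nu\|\pi_{x,y})-\Omega(x,y)\;.
\label{eq:split}
\end{equation}
The term containing $\Delta$ is at most $\|\Delta\|_{F}\|\Gamma_{\nu}\|_{F}$ in absolute value. The remainder ${\mathcal R}$ involves neither $\Delta$ nor the fields, and we bound it from both sides. The upper bound uses Subag's device of many nearly orthogonal replicas \cite{Subag,CPS}.

\begin{lemma}\label{lem:upper}
For any $\beta$, with high probability every $\nu$ satisfies ${\mathcal R}(\nu)\leq C\sqrt{N}\log N+C\|\Gamma_{\nu}\|_{F}^{2}/\sqrt{N}$.
\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt{N}\rceil$. For a point $(x',y')$ with coordinates in $\{j/N:|j|<N\}$, draw $k$ independent replicas from $\pi_{x',y'}$, centre them at $(x',y')$, and set
\[
X(x',y')=\E_{\pi_{x',y'}^{\otimes k}}\exp\Big(\sum_{l}\eta_{l}^{\top}W\xi_{l}-\frac{\beta^{2}}{2N}\sum_{l,l'}(\xi_{l}\cdot\xi_{l'})(\eta_{l}\cdot\eta_{l'})\Big)\;.
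\]
Its expectation over $W$ is one. There are at most $(2N)^{N+M}$ grid points, so by Markov's inequality $\log X\leq CN\log N$ at all of them, with high probability.

Given $\nu$, let $(x',y')$ be the grid point nearest to $(x,y)$. The two points are at distance $O(N^{-1/2})$. Bounding each single-site relative entropy by the $\chi^{2}$ divergence gives $\KL(\nu\|\pi_{x',y'})=\KL(\nu\|\pi_{x,y})+O(1)$. Now apply the Gibbs variational principle to $\log X$ with trial law $\nu^{\otimes k}$, and divide by $k$. Moving the centre back to $(x,y)$, we obtain
\[
\E_{\nu}(\eta^{\top}W\xi)-\KL(\nu\|\pi_{x,y})\leq\frac{CN\log N}{k}+\frac{\beta^{2}}{2N}\E_{\nu}\left(|\xi|^{2}|\eta|^{2}\right)+\frac{Ck}{N}\|\Gamma_{\nu}\|_{F}^{2}+C\;.
\]
Here $|\xi|^{2}=N-|x|^{2}-2x\cdot\xi$, and similarly for $|\eta|^{2}$. The second term on the right is therefore at most $\Omega(x,y)+C\|\Gamma_{\nu}\|_{F}$. Since $\|\Gamma_{\nu}\|_{F}\leq\sqrt{N}+\|\Gamma_{\nu}\|_{F}^{2}/\sqrt{N}$, the lemma follows.
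\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $\alpha\beta^{4}\leq1$ and $\epsilon>0$. With high probability, every $(x,y)$ is the mean of some law $\nu$ with ${\mathcal R}(\nu)\geq-\epsilon N$ and $\|\Gamma_{\nu}\|_{F}\leq C_{\epsilon}\sqrt{N}$.
\end{lemma}

\noindent The proof is given in Appendix~\ref{app:trial}.

\begin{proof}[Proof of Theorem~\ref{thm:bethe}]
Note that $\alpha\sJ^{4}=256\,\alpha\beta^{4}$. Lemma~\ref{lem:lower} and Eq.(\ref{eq:split}), applied at a maximizer of $B$, give the lower bound on $\log Z$.

For the upper bound we use correlation rounding \cite{RT,JKR}. Let $\nu$ be the Gibbs law and let $T=\lfloor\epsilon N\rfloor$. Reveal $T$ independently and uniformly chosen spins, one at a time. For any fixed spin, the conditional mutual informations with the successively revealed spins sum to at most $\log2$. By Pinsker's inequality, the squared covariance of two spins is at most twice their mutual information. Hence there is a set of at most $T$ spins such that the law $\nu'$ obtained by conditioning on them satisfies
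\[
\E\|\Gamma_{\nu'}\|_{F}^{2}\leq2\log2\,(N+M)^{2}/T\leq CN/\epsilon\;,
\]
where the expectation is over the values of those spins. The chain rule for entropy gives $\log Z={\mathcal F}(\nu)\leq\E{\mathcal F}(\nu')+T\log2$. Applying Eq.(\ref{eq:split}) and Lemma~\ref{lem:upper} to $\nu'$ completes the proof of Eq.(\ref{eq:thm1}).

Now let $\alpha\beta^{4}>1$ and $\phi=\psi=0$, so that $B(0,0)=\log\E Z$. Under the law with density $Z/\E Z$, the coupling matrix is $\beta G/\sqrt{N}+\beta^{2}s\sigma^{\top}/N$, with uniform independent $\sigma$ and $s$. For unit vectors $e,e'$, the norm of $G/\sqrt{N}+\theta e'e^{\top}$ converges to a limit strictly larger than $1+\sqrt{\alpha}$ if $\theta>\alpha^{1/4}$ \cite{BGN}. This applies here with $\theta=\beta\sqrt{\alpha}$. By Gaussian concentration there are $c,c'>0$ such that the event ${\mathcal E}_{0}=\{\|W\|\leq\beta(1+\sqrt{\alpha})+c'\}$ has high probability under the original law, and probability at most $e^{-2cN}$ under the new one. Thus $\E(Z{\bf 1}_{{\mathcal E}_{0}})\leq e^{-2cN}\E Z$, and Markov's inequality gives $\log Z\leq B(0,0)-cN$ with high probability.
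\end{proof}

\section{Maximizing the Bethe functional below the threshold\label{sec:alg}}

We now prove Theorem~\ref{thm:alg}. Here $\Delta=0$ and $\lambda\leq\lambda_{c}$, and $C$ denotes an absolute constant. Consequently
\begin{equation}
\sqrt{\alpha}\beta^{2}\leq C\alpha^{1/6}\;,\qquad\alpha\beta^{4}\leq C\alpha^{1/3}\;,\qquad\alpha\beta^{2}\leq C\alpha^{2/3}\;.
\label{eq:scales}
\end{equation}
Theorem~\ref{thm:bethe} applies for small $\alpha$, so it suffices to approximate $\max B$. Appendix~\ref{app:uniform} shows that clipping $\psi$ to $[-b,b]$ changes $\log Z$ by a known amount, up to an error $N\|W\|^{2}/b+Me^{-b}$. We choose $b$ large in terms of $\epsilon$ and assume that $|\psi_{a}|\leq b$.

\subsection{Eliminating the visible layer}

For $-\frac12\leq V\leq1$ define
\[
L(z,V)=\max_{|x|\leq1}\left\{xz+S(x)+\tfrac12V(1-x^{2})\right\}\;.
\]
The maximizer solves $z=\artanh x+Vx$. With $d=1-x^{2}$ we have
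\begin{equation}
L_{z}=x\;,\quad L_{V}=\frac d2\;,\quad c:=L_{zz}=\frac{d}{1+Vd}\;,\quad L_{zV}=-xc\;,\quad t:=L_{zzz}=\frac{-2xd}{(1+Vd)^{3}}\;.
\label{eq:L}
\end{equation}
All derivatives of $L$ of orders one to four are bounded by an absolute constant. For $V\geq0$ we have $0\leq c\leq d\leq1$ and $|t|\leq t_{\star}:=4/(3\sqrt3)$. Maximizing Eq.(\ref{eq:B}) over $x$ gives
\begin{equation}
\max_{x}B(x,y)={\mathcal E}(y)+\sum_{a}S(y_{a})\;,\qquad{\mathcal E}(y)=\psi\cdot y+\sum_{i}L\left(\phi_{i}+(W^{\top}y)_{i},V(y)\right)\;,
\label{eq:E}
\end{equation}
where $V(y)=\beta^{2}(M-|y|^{2})/N$.

We need one Gaussian integral. Put $\tau=2\log2$ and $\chi(g)={\rm sign}(g^{3}-\tau g)$. For a standard Gaussian $g$,
\begin{equation}
\E\,g\chi(g)=\sqrt{\frac2\pi}\left(2e^{-\tau/2}-1\right)=0\;,\qquad
\E|g^{3}-\tau g|=\E\,g^{3}\chi(g)=\sqrt{\frac2\pi}\left(2(\tau+2)e^{-\tau/2}-2\right)=\tau\sqrt{\frac2\pi}\;.
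\label{eq:chi}
\end{equation}
The constant $A$ of Section~\ref{sec:model} equals $\frac16t_{\star}\tau\sqrt{2/\pi}$.

We also need the following properties of $G$, which are proved in Appendix~\ref{app:uniform}.

\begin{lemma}\label{lem:rmt}
Let $\alpha\leq1/2$. Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] $\|G\|\leq3\sqrt{N}$.
\item[(b)] For every $c\in[0,1]^{N}$, the matrix $Q(c)=N^{-1}\left[G\diag(c)G^{\top}-(\sum_{i}c_{i})\,{\rm Id}\right]$ has at most $p$ eigenvalues above $9\sqrt{\alpha}$, where $p$ depends only on $\alpha$.
\item[(c)] For a given 1-Lipschitz function $F$ on $\mathbb{R}^{N}$, we have $\sup_{|e|=1}F(G^{\top}e)\leq\E F({\bm g})+C\sqrt{M\log(1/\alpha)}$, where ${\bm g}$ is a standard Gaussian vector.
\end{enumerate}
\end{lemma}

\subsection{The gain available in undetected directions}

The key estimate says that at any point $y$ we can compute a bounded number of directions, outside which only the cubic term can raise the energy appreciably.

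\begin{lemma}\label{lem:key}
With high probability the following holds for all $\phi$, all $\psi\in[-b,b]^{M}$ and all $y\in[-1,1]^{M}$. One can compute in polynomial time a list ${\mathcal T}(y)$ of at most $p+4$ unit vectors such that, whenever $y+\delta\in[-1,1]^{M}$ and $r=|\delta|/\sqrt{M}$,
\begin{equation}
{\mathcal E}(y+\delta)-{\mathcal E}(y)\leq M\left(A\lambda r^{3}+C_{1}\alpha^{1/6}r^{2}\right)+C'\sqrt{M}\sum_{e\in{\mathcal T}(y)}|e\cdot\delta|\;.
\label{eq:key}
\end{equation}
Here $C_{1}$ is an absolute constant, and $C'$ depends only on $\alpha$ and $b$.
\end{lemma}

\begin{proof}
Let $x_{i},d_{i},c_{i},t_{i}$ be the quantities in Eq.(\ref{eq:L}) at $z_{i}=\phi_{i}+(W^{\top}y)_{i}$ and $V=V(y)$. The list consists of the eigenvectors of $Q(c)$ with eigenvalue above $9\sqrt{\alpha}$, together with the normalized versions of those of the vectors
\[
y\;,\qquad\psi+Wx\;,\qquad W(x\circ c)\;,\qquad Wt
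\]
that are non-zero, where $\circ$ is the entrywise product. These four vectors have norm at most $C'\sqrt{M}$. We call a term \emph{detected} if it is bounded by the last term of Eq.(\ref{eq:key}).

Assume $\delta\neq0$, and note that $r\leq2$. Put
\[
u=\alpha\beta^{2}r^{2}\;,\qquad g=G^{\top}\delta/|\delta|\;,\qquad\theta=W^{\top}\delta=\sqrt{u}\,g\;.
\]
Then $|g|^{2}\leq9N$, and $u\leq\frac12$ for small $\alpha$. Also $V(y+\delta)=V-u-2\beta^{2}y\cdot\delta/N$. Since $|L_{V}|\leq\frac12$, dropping the last part changes ${\mathcal E}(y+\delta)$ by at most $\beta^{2}|y\cdot\delta|$, which is detected. Taylor expansion gives
\begin{equation}
L(z_{i}+\theta_{i},V-u)-L(z_{i},V)=x_{i}\theta_{i}+ux_{i}c_{i}\theta_{i}+\tfrac12(c_{i}\theta_{i}^{2}-ud_{i})+\rho_{i}+O(u\theta_{i}^{2}+u^{2})\;,
\label{eq:taylor}
\end{equation}
where $\rho_{i}=L(z_{i}+\theta_{i},V)-L(z_{i},V)-x_{i}\theta_{i}-\frac12c_{i}\theta_{i}^{2}$. We sum over $i$ and treat the terms in turn.

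The first two terms, together with $\psi\cdot\delta$, sum to $\delta\cdot(\psi+Wx)+u\,\delta\cdot W(x\circ c)$, which is detected. The error terms sum to $O(Nu^{2})$, and by Eq.(\ref{eq:scales})
\begin{equation}
Nu^{2}=M\alpha\beta^{4}r^{4}\leq C\alpha^{1/3}Mr^{2}\;.
\label{eq:u2}
\end{equation}

Since $c_{i}\leq d_{i}$, the third terms sum to at most $\frac12\beta^{2}\delta^{\top}Q(c)\delta$. All eigenvalues of $Q(c)$ are at most 9, and $(e\cdot\delta)^{2}\leq2\sqrt{M}|e\cdot\delta|$ for a unit vector $e$. The sum is therefore at most $\frac92\sqrt{\alpha}\beta^{2}Mr^{2}\leq C\alpha^{1/6}Mr^{2}$, plus a detected term.

It remains to bound $\sum_{i}\rho_{i}$. We have both $\rho_{i}\leq\frac16t_{i}\theta_{i}^{3}+C\theta_{i}^{4}$ and $\rho_{i}\leq\frac12\theta_{i}^{2}$, the second because $0\leq L_{zz}\leq1$. Put $R^{2}=8\log(1/\alpha)$, and let $f(g)$ be the value of $|g^{3}-\tau g|$ after clipping $g$ to $[-R,R]$. When $|g_{i}|\leq R$ we use the first bound, with $t_{i}g_{i}^{3}\leq t_{\star}f(g_{i})+\tau t_{i}g_{i}$. When $|g_{i}|>R$ we use the second, with $\frac16\tau u^{3/2}|t_{i}g_{i}|\leq\frac12ug_{i}^{2}$. This gives
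\begin{equation}
\sum_{i}\rho_{i}\leq\frac{t_{\star}}{6}u^{3/2}\sum_{i}f(g_{i})+\frac{\tau u}{6}\,\delta\cdot Wt+CR^{2}Nu^{2}+u\sum_{i}g_{i}^{2}{\bf 1}_{\{|g_{i}|>R\}}\;.
\label{eq:rho}
\end{equation}
The second term is detected, and the third is controlled by Eq.(\ref{eq:u2}).

The function $f$ is $3R^{2}$-Lipschitz, and its Gaussian mean is at most $\tau\sqrt{2/\pi}$ by Eq.(\ref{eq:chi}). Lemma~\ref{lem:rmt}(c) therefore gives
\[
\sum_{i}f(g_{i})\leq N\left(\tau\sqrt{2/\pi}+CR^{3}\sqrt{\alpha}\right)\;.
\]
As $Nu^{3/2}=M\lambda r^{3}$, the first term of Eq.(\ref{eq:rho}) is at most $MA\lambda r^{3}+CR^{3}\sqrt{\alpha}Mr^{2}$.

For the last term apply Lemma~\ref{lem:rmt}(c) to the Euclidean norm of the vector with entries $(|g_{i}|-R/2)_{+}$. Its Gaussian mean is at most $(Ne^{-R^{2}/8})^{1/2}=\sqrt{M}$. Hence
\[
\sum_{i}g_{i}^{2}{\bf 1}_{\{|g_{i}|>R\}}\leq4\sum_{i}(|g_{i}|-R/2)_{+}^{2}\leq CR^{2}M\;,
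\]
and the last term is at most $CR^{2}\alpha^{2/3}Mr^{2}$. Each of $R^{2}\alpha^{1/3}$, $R^{3}\alpha^{1/2}$ and $R^{2}\alpha^{2/3}$ is $O(\alpha^{1/6})$, which proves Eq.(\ref{eq:key}).
\end{proof}

\subsection{The algorithm}

The algorithm uses the energy increment idea of the weak regularity lemma \cite{FK}. It also enumerates over outlying eigenvectors, as in Ref.~\cite{KLR}. Here the relevant matrix depends on the unknown maximizer, so the enumeration has to be repeated adaptively.

Fix a large integer $K$. We build a tree of depth $K^{2}$ whose vertices are partitions of the hidden layer, with the trivial partition at the root. At a partition ${\mathcal P}$, we do the following for every vector $\hat{y}$ that is constant on the cells of ${\mathcal P}$ and takes values in $\{j/K:|j|\leq K\}$.
\begin{enumerate}
\item Record the value $\max_{x}B(x,\hat{y})$, using Eq.(\ref{eq:E}).
\item For each $e\in{\mathcal T}(\hat{y})$, give node $a$ the label $\lfloor K\sqrt{M}e_{a}\rfloor$ if $|e_{a}|\leq K/\sqrt{M}$, and the label $\infty$ otherwise.
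\item Create a child of ${\mathcal P}$ by splitting its cells according to all these labels.
\end{enumerate}
The output is the largest recorded value. The size of the tree is bounded in terms of $K$ and $p$ alone. Each step takes polynomial time, and inverse polynomial numerical precision is enough because all our estimates tolerate an $o(N)$ error.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output is at most $\max B$. For the reverse inequality let $y^{\star}$ maximize Eq.(\ref{eq:E}). Follow the branch ${\mathcal P}_{0},{\mathcal P}_{1},\ldots$ on which $\hat{y}_{k}$ is the grid vector nearest to $\bar{y}_{k}$, where $\bar{y}_{k}$ is obtained by averaging $y^{\star}$ over the cells of ${\mathcal P}_{k}$. The increments $\bar{y}_{k+1}-\bar{y}_{k}$ are orthogonal and $|y^{\star}|^{2}\leq M$. Hence $|\bar{y}_{k+1}-\bar{y}_{k}|\leq\sqrt{M}/K$ for some $k<K^{2}$. Fix this $k$ and put $\delta=y^{\star}-\hat{y}_{k}$.

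Any $e\in{\mathcal T}(\hat{y}_{k})$ can be written as $e'+e''+e'''$. Here $e'$ is constant on the cells of ${\mathcal P}_{k+1}$ with $|e'|\leq2$, the rounding error satisfies $|e''|\leq1/K$, and $e'''$ is the restriction of $e$ to the at most $M/K^{2}$ nodes labelled $\infty$. Since $e'\cdot\delta=e'\cdot(\bar{y}_{k+1}-\hat{y}_{k})$ and $|\delta_{a}|\leq2$, we obtain
\begin{equation}
|e\cdot\delta|\leq8\sqrt{M}/K\;.
\label{eq:orth}
\end{equation}

Next we bound the entropy. On a cell where $y^{\star}$ has mean $\bar{y}$ and variance $q$, the average of $(y^{\star}_{a})^{2j}$ is at least $(\bar{y}^{2}+q)^{j}\geq\bar{y}^{2j}+q^{j}$. Put $\bar{r}=|y^{\star}-\bar{y}_{k}|/\sqrt{M}\leq1$. Using the series in Eq.(\ref{eq:I}), and Jensen's inequality over the cells, we find
\begin{equation}
\sum_{a}S(y^{\star}_{a})-\sum_{a}S(\bar{y}_{k,a})\leq-MI(\bar{r})\;.
\label{eq:entropy}
\end{equation}
The function $S$ is H\"older continuous with exponent $\frac12$, and $r=|\delta|/\sqrt{M}$ differs from $\bar{r}$ by at most $1/K$. Combining Eqs.(\ref{eq:key}), (\ref{eq:orth}) and (\ref{eq:entropy}) gives
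\[
\max B-\max_{x}B(x,\hat{y}_{k})\leq M\left(A\lambda\bar{r}^{3}+C_{1}\alpha^{1/6}\bar{r}^{2}-I(\bar{r})\right)+C''M/\sqrt{K}\;,
\]
where $C''$ depends only on $\alpha$ and $b$.

Finally, $I(\bar{r})\geq\kappa\bar{r}^{3}$ and $I(\bar{r})\geq\bar{r}^{2}/2$. A convex combination of these bounds gives
\[
I(\bar{r})\geq A\lambda\bar{r}^{3}+\tfrac12(1-\lambda/\lambda_{c})\bar{r}^{2}\;.
\]
By hypothesis $1-\lambda/\lambda_{c}\geq C_{0}\alpha^{1/6}$, so the bracket is non-positive once $C_{0}\geq2C_{1}$. Taking $K$ large completes the proof.
\end{proof}

\section{Undetectable correlations above the threshold\label{sec:hard}}

We now choose fields for which the bounds of the previous section are attained. Let $s^{\star}$ be uniform on $\{-1,1\}^{M}$ and independent of $G$, and put $g_{i}=(G^{\top}s^{\star})_{i}/\sqrt{M}$. Under $\mathbb{P}_{1}$ set $\chi_{i}=\chi(g_{i})$, with $\chi$ as in Eq.(\ref{eq:chi}). Under $\mathbb{P}_{0}$ let the $\chi_{i}$ be independent uniform signs, independent of $G$. In both cases, with $V=\alpha\beta^{2}\leq\sqrt{\alpha}$, set
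\begin{equation}
x_{i}=-\chi_{i}/\sqrt3\;,\qquad\phi_{i}=\artanh x_{i}+Vx_{i}\;,\qquad\psi=-Wx\;.
\label{eq:fields}
\end{equation}
The lattice-gas fields are then determined by Eq.(\ref{eq:map}).

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Summing out the visible layer gives $Z=\sum_{s}\exp\sum_{i}U_{i}((W^{\top}s)_{i})$, where
\[
U_{i}(z)=\log2\cosh(\phi_{i}+z)-x_{i}z=b_{0}+\chi_{i}b_{1}z+\tfrac12b_{2}z^{2}+\tfrac16\chi_{i}b_{3}z^{3}+O(z^{4})\;.
\]
The coefficients are deterministic, with $b_{2}=\frac23+O(V)$ and $b_{3}=t_{\star}+O(V)$. Put $F^{0}_{N}=M\log2+N(b_{0}+V/3)$.

Under $\mathbb{P}_{0}$, for fixed $s$, the variables $(W^{\top}s)_{i}$ are independent ${\mathcal N}(0,V)$ and are independent of the signs. For $z\sim{\mathcal N}(0,V)$,
\[
\E e^{U_{i}(z)}=\sum_{\sigma=\pm1}e^{\phi_{i}\sigma+V(\sigma-x_{i})^{2}/2}=\exp\left(b_{0}+V/3+O(V^{2})\right)\;.
\]
Thus $\log\E_{0}Z\leq F^{0}_{N}+CNV^{2}$. We take $F_{N}=F^{0}_{N}+C_{2}NV^{2}$ with $C_{2}$ a larger absolute constant. The first bound follows from Markov's and Jensen's inequalities.

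Under $\mathbb{P}_{1}$, let $r$ attain the minimum defining $\kappa$. The Gibbs variational principle, with the product law $\pi$ of mean $rs^{\star}$, gives
\begin{equation}
\log Z\geq MS(r)+\sum_{i}\E_{s\sim\pi}U_{i}\left((W^{\top}s)_{i}\right)\;.
\label{eq:jensen}
\end{equation}
Given $s^{\star}$, the summands are independent and identically distributed, with bounded variance. For fixed $s$, put $\rho=s\cdot s^{\star}/M$. Then $z=(W^{\top}s)_{i}$ equals $\sqrt{V}(\rho g_{i}+\sqrt{1-\rho^{2}}\,g')$, with $g'$ a standard Gaussian independent of $g_{i}$. By Eq.(\ref{eq:chi}), $\E\chi_{i}z=0$ and $\E\chi_{i}z^{3}=V^{3/2}\rho^{3}\tau\sqrt{2/\pi}$. Since $\rho\to r$ in probability and $NV^{3/2}=M\lambda$, the right side of Eq.(\ref{eq:jensen}) is at least
\[
F^{0}_{N}+M\left(A\lambda r^{3}-I(r)\right)-CNV^{2}-o(N)\;,
\]
both in expectation and with high probability. This exceeds $F_{N}$ by at least
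\[
M\left[Ar^{3}(\lambda-\lambda_{c})-C\lambda(\lambda\alpha)^{1/3}\right]-o(N)\;.
\]
If $\lambda\leq2\lambda_{c}$ the bracket is positive because $\lambda-\lambda_{c}\geq C_{0}\alpha^{1/6}\lambda_{c}$. If $\lambda>2\lambda_{c}$ it is positive because $(\lambda\alpha)^{1/3}=\sqrt{V}\leq\alpha^{1/4}$ is small.

(ii) This is the usual low-degree calculation for a single-index model \cite{KWB,DPLB}. Given the signs $\chi_{i}$, the parameters $J,v,h$ are affine in $G$. So $f$ is a polynomial in $G$ of degree at most $D=\alpha^{2}M/400$, with coefficients depending on the signs. Under $\mathbb{P}_{0}$ such functions have an orthonormal basis, consisting of products over $i$ of a Hermite polynomial in the $i$th column of $G$ multiplied by either 1 or $\chi_{i}$. By the Cauchy-Schwarz inequality, it suffices to show that the squared $\mathbb{P}_{1}$-means of the non-constant basis elements sum to $o(1)$.

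Let $\hat{\chi}_{j}$ be the orthonormal Hermite coefficients of $\chi$. Then $\sum_{j}\hat{\chi}_{j}^{2}=1$. Since $\chi$ is odd, Eq.(\ref{eq:chi}) gives $\hat{\chi}_{0}=\hat{\chi}_{1}=\hat{\chi}_{2}=0$. Write each squared mean as an average over two independent copies of $s^{\star}$, and let $\rho$ be their normalized overlap. The sum is then the expectation of the terms of degrees 1 to $D$ in $\rho$ in the expansion of $(1+\sum_{j\geq3}\hat{\chi}_{j}^{2}\rho^{j})^{N}$. Such a term involves at most $D/3$ non-trivial factors. Using Khintchine's inequality $\E|\rho|^{q}\leq(q/M)^{q/2}$ for $q\geq2$, the sum is at most
\[
\sum_{1\leq k\leq D/3}\binom{N}{k}\E|\rho|^{3k}\leq\sum_{1\leq k\leq D/3}\left(\frac{15}{\alpha}\sqrt{\frac kM}\right)^{k}\;.
\]
Each term is at most $2^{-k}$ and tends to zero, so the sum is $o(1)$.

Now suppose that $f$ has root-mean-square error at most $\gamma N/3$ under $\mathbb{P}_{0}$. Since $\E_{0}(\log Z)^{2}=O(N^{2})$, we have ${\rm Var}_{0}f=O(N^{2})$. Hence $\E_{1}f\leq F_{N}+\gamma N/3+o(N)$, and by (i) the error under $\mathbb{P}_{1}$ is at least $2\gamma N/3-o(N)$.

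(iii) By Eq.(\ref{eq:fields}), $(x,0)$ is a stationary point of $B$. Its value is deterministic and equals $F^{0}_{N}+O(NV^{2})$, which is at most $F_{N}$ if $C_{2}$ is large. The functional $B$ is strictly concave in its first argument. The Hessian of Eq.(\ref{eq:E}) at $y=0$ is $cWW^{\top}-(1+\beta^{2}d)\,{\rm Id}$, where $d=\frac23$ and $c=d/(1+Vd)$. Since $\|W\|\to\beta(1+\sqrt{\alpha})$, its largest eigenvalue converges to
\[
-\frac{(1-\sqrt{\alpha}\beta^{2}d)^{2}}{1+Vd}<0\;.\qedhere
\]
\end{proof}

Theorem~\ref{thm:hard} also gives a reduction. The couplings have the same law in both ensembles, and Eq.(\ref{eq:fields}) does not use $s^{\star}$. Suppose that an algorithm had the guarantee of Theorem~\ref{thm:alg} above the threshold, with $\epsilon=\gamma/3$. It would then decide, with high probability, whether $N=M/\alpha$ labelled Gaussian vectors in $\mathbb{R}^{M}$ carry the labels $\chi(g_{i})$ or independent ones. This is detection in a single-index model with generative exponent three and a uniform binary direction. Efficient algorithms for models with this exponent are conjectured to need of order $M^{3/2}$ samples, and Damian et al.~\cite{DPLB} support this with statistical-query and low-degree bounds. If this conjecture holds for our detection problem, even just for a linear number of samples, then no polynomial-time algorithm can extend Theorem~\ref{thm:alg} to the range of Theorem~\ref{thm:hard}.

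\section{Comparison with Gibbs sampling}

Many estimators of $\log Z$ rely on the alternating Gibbs sampler \cite{Krause}, which can be exponentially slow for structured couplings \cite{KQWW}. For Gaussian couplings and suitable fields, it is already slow in almost the whole range covered by Theorem~\ref{thm:alg}.

\begin{proposition}
Suppose that $\alpha\leq\alpha_{0}$ and $34\leq\sJ^{2}\leq\Lambda\alpha^{-1/3}$. With high probability there are fields for which the alternating Gibbs sampler needs at least $e^{cN}$ sweeps to mix, for some $c>0$.
\end{proposition}

\begin{proof}
Put $g_{i}=\sum_{a}G_{ai}/\sqrt{M}$, ${\mathcal U}=\{i:|g_{i}|>1\}$ and $V=\alpha\beta^{2}$. Set $\phi_{i}=0$ on ${\mathcal U}$ and $\psi_{a}=-\sum_{i\notin{\mathcal U}}w_{ai}$, and let $\phi_{i}\to+\infty$ off ${\mathcal U}$. By continuity it suffices to treat the limit. There the hidden layer has weights $\prod_{i\in{\mathcal U}}\cosh(W^{\top}s)_{i}$, which are even in $s$.

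Conditionally on $g$, the slab $\{|\sum_{a}s_{a}|\leq1\}$ has expected total weight at most $2^{M}\exp(V|{\mathcal U}|/2+V|g|^{2}/M^{2})$. On the other hand, use the trial law of Eq.(\ref{eq:jensen}) with $s^{\star}=(1,\ldots,1)$, and the inequality $\log\cosh z\geq z^{2}/2-z^{4}/12$. With high probability the logarithm of the total weight is at least
\[
M\log2+\tfrac12V|{\mathcal U}|+M\left(\tfrac12\beta^{2}r^{2}\,\E(g^{2}-1)_{+}-I(r)-C\alpha\beta^{4}\right)-o(N)\;.
\]
Here $\beta^{2}\E(g^{2}-1)_{+}=\beta^{2}\sqrt{2/(\pi e)}>1.02$, so the bracket is positive for a small fixed $r$ and small $\alpha$. Thus the slab has exponentially small probability, and each side of it has probability close to $\frac12$.

A sweep is a sequence of $N+M$ single-site updates, each of which preserves the Gibbs law, and no such update can jump over the slab. A union bound shows that the sampler, started from the Gibbs law conditioned on one side, stays on that side for an exponentially long time.
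\end{proof}

\section{Discussion and Conclusions}

When $\alpha\sJ^{4}\leq256$ one does not have to choose between the Ising and lattice-gas theories in order to know $\log Z$. A single variational formula holds for both, for every other dependence of the fields on the couplings, and for couplings with low-rank structure added. No larger range is possible.

Knowing the formula is different from being able to evaluate it. For a narrow hidden layer there are three separate scales. Gibbs sampling can fail when $\sJ^{2}$ is of order one. The Bethe formula holds up to $\sJ^{2}=16\alpha^{-1/2}$. Between them lies the computational threshold
\[
\sJ^{2}=\Lambda\,\alpha^{-1/3}\left(1+O(\alpha^{1/6})\right)\;.
\]
Exchanging the two layers sends $\alpha\to\alpha^{-1}$ and $\sJ^{2}\to\alpha\sJ^{2}$, so for a very wide hidden layer the threshold is $\sJ^{2}\simeq\Lambda\alpha^{-2/3}$.

Hoyle \cite{Hoyle} suggested comparing the likelihoods of two covariance structures in order to decide which theory describes a given RBM. Theorem~\ref{thm:hard} shows the limits of any such approach once general dependence is allowed. Above the threshold, a correlation between fields and couplings can change $\log Z$ extensively while being invisible to all polynomial statistics of degree up to a constant multiple of $N$. The Bethe functional then has a stable local maximum whose value is too low. Below the threshold, every correlation that affects $\log Z$ extensively is accounted for by a polynomial-time computation.

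Our results have three limitations. Firstly, the lower bound is unconditional only for polynomial estimators. For general algorithms it rests on the single-index conjecture, which we have not proved. Secondly, the threshold is sharp only as $\alpha\to0$ or $\alpha\to\infty$. The leading-order curves $\Lambda\alpha^{-1/3}$ and $16\alpha^{-1/2}$ cross near $\alpha=0.002$, and we do not know whether the Bethe formula is ever hard to evaluate within its range of validity when the layers have equal size. Thirdly, the running time has a very large prefactor, so the algorithm is not practical as it stands. It does suggest a practical heuristic, which is to restart message passing along the outlying eigenvectors of the Hessian at the fixed points already found.

\appendix

\section{Construction of the trial distributions\label{app:trial}}

We prove Lemma~\ref{lem:lower}. Write ${\mathcal F}_{0}$ and $B_{0}$ for ${\mathcal F}$ and $B$ with zero fields and $\Delta=0$, so that ${\mathcal R}(\nu)={\mathcal F}_{0}(\nu)-B_{0}(x,y)$. Replacing $\beta$ by $(1-\theta)\beta$ changes both functionals by at most $C\theta N$. We may therefore assume that $\alpha\beta^{4}<1$.

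\emph{Slices.} Fix an integer $K$. A slice ${\mathcal S}$ is the set of configurations obtained by dividing each layer into at most $K$ cells and prescribing the number of positive spins in each cell. Let $(x',y')$ be the mean of the uniform law on ${\mathcal S}$, and in this appendix put $\xi=\sigma-x'$ and $\eta=s-y'$. On ${\mathcal S}$ we have $|\xi|^{2}=N-|x'|^{2}$ and $|\eta|^{2}=M-|y'|^{2}$. Hence
\[
Y=\frac{1}{|{\mathcal S}|}\sum_{{\mathcal S}}e^{\eta^{\top}W\xi}\qquad\mbox{satisfies}\qquad\E Y=e^{\Omega(x',y')}\;,\qquad\frac{\E Y^{2}}{(\E Y)^{2}}=\E\,e^{\beta^{2}R_{v}R_{h}/N}\;.
\]
Here $R_{v}=\xi_{1}\cdot\xi_{2}$ and $R_{h}=\eta_{1}\cdot\eta_{2}$ are the overlaps of two independent uniform points of ${\mathcal S}$. They are independent of each other.

\emph{The second moment.} Consider a cell of size $\ell$ with $k$ positive spins. Given the first configuration, its contribution to the overlap is twice the centred sum of $k$ spins drawn without replacement from the cell. We bound this as Serfling does \cite{Serfling}. The contribution vanishes if $k=\ell$. Otherwise, the $j$th martingale increment of the sum lies in an interval of length $2(\ell-k)/(\ell-j)$, and
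\[
\sum_{j=1}^{k}\frac{(\ell-k)^{2}}{(\ell-j)^{2}}\leq1+\frac{k(\ell-k)}{\ell}\leq1+\frac{\ell}{4}\;.
\]
Hoeffding's lemma then gives $\E e^{tR_{v}}\leq e^{t^{2}(N+4K)/2}$ and $\E e^{tR_{h}}\leq e^{t^{2}(M+4K)/2}$. It follows that
\[
\E\,e^{q\beta^{2}R_{v}R_{h}/N}\leq\left(1-q^{2}\beta^{4}(N+4K)(M+4K)/N^{2}\right)^{-1/2}\;,
\]
which is bounded for some $q>1$ and all large $N$. By H\"older's inequality,
\begin{equation}
\E\left[\left(1+\frac{(R_{v}+R_{h})^{2}}{N}\right)e^{\beta^{2}R_{v}R_{h}/N}\right]\leq C\;,
\label{eq:second}
\end{equation}
uniformly over slices.

Let $\nu_{W}$ be the law on ${\mathcal S}$ proportional to $e^{\eta^{\top}W\xi}$, and let $\Theta_{W}$ be the second moment matrix of $(\xi,\eta)$ under $\nu_{W}$. Then $\|\Theta_{W}\|_{F}^{2}$ is the average of $(R_{v}+R_{h})^{2}$ under $\nu_{W}^{\otimes2}$. So Eq.(\ref{eq:second}) gives both $\E Y^{2}\leq C(\E Y)^{2}$ and $\E(Y^{2}\|\Theta_{W}\|_{F}^{2})\leq CN(\E Y)^{2}$. By the Paley-Zygmund and Markov inequalities, the set of matrices for which
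\begin{equation}
Y\geq\tfrac12e^{\Omega(x',y')}\qquad\mbox{and}\qquad\|\Theta_{W}\|_{F}\leq C\sqrt{N}
\label{eq:good}
\end{equation}
has probability bounded away from zero.

\emph{All slices at once.} We now follow an argument of Talagrand \cite{TalBook}. There are at most $K^{N+M}(N+M+1)^{2K}$ slices. By Gaussian concentration and a union bound, with high probability every slice has a matrix $W'=\beta G'/\sqrt{N}$ satisfying Eq.(\ref{eq:good}) with $\|G-G'\|_{F}\leq C_{K}\sqrt{N}$. Put $\nu'=\nu_{W'}$. Counting the configurations in ${\mathcal S}$, we have
\[
\E_{\nu'}(\eta^{\top}W'\xi)+\Ent(\nu')=\log|{\mathcal S}|+\log Y(W')\geq\sum_{i}S(x_{i}')+\sum_{a}S(y_{a}')+\Omega(x',y')-C_{K}\log N\;.
\]
Replacing $W'$ by $W$ on the left costs at most $\|W-W'\|_{F}\|\Theta_{W'}\|_{F}\leq C_{K}\sqrt{N}$. Also $|\E_{\nu'}(\xi,\eta)|^{2}\leq\|\Theta_{W'}\|\leq C\sqrt{N}$, so the terms of $s^{\top}W\sigma$ that are linear in $(\xi,\eta)$ have mean $O(N^{3/4})$. Thus, uniformly over slices,
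\begin{equation}
{\mathcal F}_{0}(\nu')\geq B_{0}(x',y')-o(N)\;,\qquad\|\Gamma_{\nu'}\|_{F}\leq C\sqrt{N}\;.
\label{eq:nuprime}
\end{equation}

\emph{Correcting the mean.} Given $(x,y)$, divide $[-1,1]$ into $K$ equal intervals and group the nodes of each layer by the interval containing their magnetization. In each cell prescribe the number of positive spins nearest to the expected number under $\pi_{x,y}$. Then $(x',y')$ and the mean of $\nu'$ are both within $\ell_{1}$ distance $CN/K$ of $(x,y)$, for large $N$. In particular $|B_{0}(x,y)-B_{0}(x',y')|\leq CN/\sqrt{K}$.

Draw a configuration from $\nu'$. Independently for each node, reset its spin to $+1$ or to $-1$ with the probability needed to make its mean exactly $x_{i}$ or $y_{a}$. Call the resulting law $\nu$. The expected number of spins changed is at most $CN/K$. The mean energy therefore changes by at most $CN/\sqrt{K}$, and by Fano's inequality the entropy falls by at most $CN/\sqrt{K}$. Each off-diagonal covariance is multiplied by a factor in $[0,1]$, so $\|\Gamma_{\nu}\|_{F}\leq C\sqrt{N}$. Eq.(\ref{eq:nuprime}) now gives ${\mathcal R}(\nu)\geq-CN/\sqrt{K}-o(N)$, and taking $K$ large proves the lemma. \hfill$\square$

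\section{Uniform estimates used by the algorithm\label{app:uniform}}

\emph{Proof of Lemma~\ref{lem:rmt}.} We use Gaussian concentration and the Chevet-Gordon inequality \cite{Gordon}. For $c\in[0,1]^{N}$ the latter gives
\[
\E\|G\diag(\sqrt{c})\|\leq\Big(\sum_{i}c_{i}\Big)^{1/2}+\sqrt{M}\;.
\]
Part (a) is the case where every $c_{i}=1$.

For (b), fix $c$ and let $\omega_{1}\geq\omega_{2}\geq\cdots$ be the singular values of $G\diag(\sqrt{c})$. The norm $(\omega_{1}^{2}+\cdots+\omega_{p}^{2})^{1/2}$ is a 1-Lipschitz function of $G$, and it lies between $\sqrt{p}\,\omega_{p}$ and $\sqrt{p}\,\omega_{1}$. So, with probability at least $1-e^{-pM/2}$,
\[
\omega_{p}\leq\Big(\sum_{i}c_{i}\Big)^{1/2}+2\sqrt{M}\;.
\]
The $p$th eigenvalue of $Q(c)$ is then at most $4\sqrt{\alpha}+4\alpha\leq8\sqrt{\alpha}$. Take an $\ell_{\infty}$ net of $[0,1]^{N}$ with mesh $\sqrt{\alpha}/10$. It has at most $(1+10/\sqrt{\alpha})^{N}$ points, so a union bound applies once $p$ is large in terms of $\alpha$. By (a), moving $c$ to the nearest point of the net changes $Q(c)$ by at most $\sqrt{\alpha}$ in operator norm.

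For (c), take a $\sqrt{\alpha}$-net of the unit sphere in $\mathbb{R}^{M}$, with at most $(3/\sqrt{\alpha})^{M}$ points. At each of them $G^{\top}e$ is a standard Gaussian vector, so $F(G^{\top}e)$ exceeds its mean by $t$ with probability at most $e^{-t^{2}/2}$. A union bound gives the claim on the net. By (a), passing to the whole sphere costs at most $3\sqrt{\alpha N}=3\sqrt{M}$. \hfill$\square$

\emph{Clipping the hidden fields.} Let $\psi^{b}$ be $\psi$ clipped to $[-b,b]$, and put $T=\sum_{a}(|\psi_{a}|-b)_{+}$. Let $Z^{b}$ be the partition function with hidden fields $\psi^{b}$. Let $Z^{b}_{0}$ be the part of $Z^{b}$ in which $s_{a}={\rm sign}\,\psi_{a}$ at every clipped node. Then
\[
Z^{b}_{0}e^{T}\leq Z\leq Z^{b}e^{T}\;.
\]
Flipping $k$ hidden spins changes $\sum_{i}\log\cosh(\phi_{i}+(W^{\top}s)_{i})$ by at most $2\|W\|\sqrt{Nk}\leq bk+N\|W\|^{2}/b$. Flipping $k$ clipped spins away from their fields costs $2bk$. Summing over the set of flipped spins gives $Z^{b}\leq Z^{b}_{0}\,e^{N\|W\|^{2}/b}(1+e^{-b})^{M}$. Therefore
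\[
0\leq\log Z^{b}+T-\log Z\leq N\|W\|^{2}/b+Me^{-b}\;.
\]

\end{document}
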